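# Truthful Two-stage Ad Auctions with Bounded $(1-1/e)$-Approximation Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage ad auction admits $k$ of $n$ advertisers and then ranks them by bid times predicted click-through rate. For the repeated version with unknown distributions, Li et al. (KDD 2024) gave an ex-post truthful mechanism with $O(T^{2/3})$ regret against a $\frac{e-1}{2e}$ fraction of the optimal welfare. They asked whether $O(\sqrt T)$ approximation regret is possible. We give a deterministic, polynomial-time, ex-post truthful mechanism that competes with twice that fraction, $1-1/e$, and whose regret is bounded independently of $T$. At the original fraction the regret is $O(n\log(en/k))$, which is optimal up to the logarithm when $n/k$ is large. The main ingredient is a new truthful oracle that matches advertisers to $k$ seats, each with its own score. We also show that ex-post truthful mechanisms with bounded regret can approach every factor that stochastically truthful mechanisms attain with sublinear regret.

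## 1 INTRODUCTION

An advertising platform cannot run its best click-through rate (CTR) model on every candidate ad. It therefore shortlists a few advertisers and holds an auction among them. The platform must learn whom to shortlist, and it must do so without rewarding false bids.

Li et al. [1] formulated this task as a combinatorial bandit problem. They proved that truthfulness forces linear regret against the optimal shortlist, and so compared their mechanisms with an $\alpha$ fraction of the optimum. Their Theorem 2 gives $\alpha$-approximation regret $O(kn^{2/3}T^{2/3})$ from any truthful $\alpha$-approximation oracle. The oracle they use, due to Goel et al. [2], has $\alpha=\frac{e-1}{2e}\approx0.316$. We know of no earlier improvement of either guarantee in this model.

The difficulty lies in the oracle. A good shortlist mixes steady advertisers with advertisers whose CTR is only occasionally high, and ranking by one score cannot enforce such a mix. Greedy selection can, but it lets an advertiser change her rivals by raising her bid.

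We use $k$ seats with different scores, and fill them so as to maximize the *product* of the bid-weighted scores. A higher bid multiplies all assignments containing that bidder by the same number, so a selected bidder cannot change her rivals. Most of our work goes into proving that this rule has high welfare.

Our contributions, for bids in $[0,V]$, are the following.

- We construct a deterministic, polynomial-time truthful oracle whose factor exceeds $1-1/e\approx0.632$ for every $k$ (Theorem 1). No single-score oracle exceeds $k/(2k-1)$ (Proposition 1).
- We obtain ex-post truthful mechanisms with regret $O(k^2nV\log(en/k))$ at factor $1-1/e$, and $O(nV\log(en/k))$ at factor $\frac{e-1}{2e}$ (Theorem 2). This answers the question of [1] at both factors. The second bound is nearly tight (Proposition 2).
- We show that every factor below the best one attainable under stochastic truthfulness admits an ex-post truthful mechanism with bounded regret (Theorem 3).

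## 2 MODEL AND PRELIMINARIES

Advertiser $i\in[n]$ has a private value $v_i\in[0,V]$ and submits one bid $b_i\in[0,V]$ for all $T$ rounds. The horizon is known. In round $t$ the mechanism selects $K_t\subseteq[n]$ with $|K_t|\le k$, where $k\le n$. For each $i\in K_t$ it observes an independent draw $c_{it}$ from an unknown distribution $D_i$ on $[0,1]$. The member of $K_t$ with the largest $b_ic_{it}$ wins, with ties broken in a fixed order.

Write $Y_i=b_ic_i$ with $c_i\sim D_i$, and let $M_S=\max_{i\in S}Y_i$, with $M_\emptyset=0$. Put $R_D(K)=\mathbb E M_K$ and $\mathrm{OPT}_D=\max_{|K|\le k}R_D(K)$.

**Definition 1.** *The $\alpha$-approximation regret is*
$$Reg^\alpha(T)=\alpha T\cdot\mathrm{OPT}_D-\mathbb E\sum_{t=1}^T R_D(K_t).$$

As in [1], bidder $i$ has utility $v_iX_i-P_i$, where $X_i$ counts her wins and $P_i$ is her total payment.

**Definition 2.** *A mechanism is ex-post truthful if $b_i=v_i$ maximizes this utility for all other bids and every table $\mathbf C=(c_{it})$. It is ex-post individually rational (IR) if that bid always gives nonnegative utility. It is stochastically truthful if that bid maximizes expected utility for all other bids and every $D$.*

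**Lemma 1 (Myerson [3]).** *Truthfulness implies that $X_i$ is nondecreasing in $b_i$. Conversely, if $X_i$ is nondecreasing, then the nonnegative payment $b_iX_i(b_i)-\int_0^{b_i}X_i(u)\,du$ gives truthfulness and IR. Both statements hold for a fixed table, and also in expectation.*

In a single round, this payment is the winner's *critical bid*: the infimum of the bids with which she would be selected and win.

**Definition 3.** *An oracle maps $(D,\mathbf b)$ to a set $K$ with $|K|\le k$. It is an $\alpha$-approximation if always $R_D(K)\ge\alpha\,\mathrm{OPT}_D$. It is truthful if, for every $D$ and every CTR vector, the winner still wins after raising her bid.*

**Payments.** We charge the payments of Lemma 1. Definition 1 of [1] literally charges only the second price within $K$, but under that rule no oracle with a positive factor is truthful when $n>k$. Indeed, if only $c_i$ is nonzero, bidder $i$ wins for free whenever she is selected with a positive bid. Her selection therefore cannot depend on that bid. Now make every $D_i$ a point mass at 1, make all bids tiny, and raise an unselected bidder's bid to $V$. She stays unselected. So the oracle guarantee used in [1] must also be read with critical-bid payments.

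## 3 IMPOSSIBILITY RESULTS

A *scoring oracle* [1, Definition 9] selects the $k$ largest products $b_i\,\mathrm{Score}(D_i)$, for a nonnegative score. The oracle of [2] has this form. Such oracles cannot reach $1-1/e$ when $k\ge3$.

**Proposition 1.** *For $k\ge2$ and $n\ge2k$, every scoring oracle has factor at most $k/(2k-1)$.*

*Proof.* Take $k$ steady bidders with CTR 1 and bid $d$, and $k$ risky bidders with Bernoulli$(p)$ CTRs and bid $\ell/p$. All other bids are zero. Both scores are positive, since otherwise the oracle ignores the bids when everyone has the zero-score distribution, and its factor is zero.

Choose $d/\ell$ so that the two products tie. By an arbitrarily small perturbation we can make the oracle select either group, earning $d$ or at most $k\ell$. One steady and $k-1$ risky bidders earn at least $(1-p)^{k-1}(d+(k-1)\ell)$. Since $d+(k-1)\ell\ge\frac{2k-1}{k}\min\{d,k\ell\}$, letting $p\to0$ proves the claim. □

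Even without incentives, the regret must grow linearly in $n$. The proof is in Appendix A.

**Proposition 2.** *Let $\alpha\in(0,1]$, $n-k+1\ge8k/\alpha$ and $T\ge n$. Every algorithm has $Reg^\alpha(T)\ge\alpha^2V(n-k+1)/32$ on some instance.*

## 4 TRUTHFUL BANDIT MECHANISMS

We first construct the oracle and then turn it into a bandit mechanism. Section 4.3 treats all attainable factors.

### 4.1 A Truthful $(1-1/e)$-Approximation Oracle

For $k=1$, selecting the largest $\mathbb EY_i$ is truthful and optimal. So let $k\ge2$, and throughout this subsection set
$$\alpha=1-\frac1e+\frac1{1000k},\qquad \gamma=1-\alpha,\qquad z_1=\alpha,\qquad z_{s+1}=\Big(1+\frac1k\Big)(z_s+1).$$

Call bidder $i$ *active* if $\mathbb EY_i>0$. Her score $\phi_s(Y_i)$ for seat $s\in[k]$ is the unique $\lambda>0$ satisfying
$$\mathbb E(Y_i-z_s\lambda)^+=\lambda .$$
Later seats give more weight to the upper tail. Scores are homogeneous, so $\phi_s(Y_i)=b_i\phi_s(c_i)$.

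> **Algorithm 1** The matching oracle
> 1. If at most $k$ bidders are active, return all of them.
> 2. Otherwise find distinct active bidders $i_1,\dots,i_k$ maximizing $\prod_s\phi_s(Y_{i_s})$, breaking ties lexicographically.
> 3. Return $\{i_1,\dots,i_k\}$.

**Theorem 1.** *Algorithm 1 is a $\big(1-\frac1e+\frac1{1000k}\big)$-approximation oracle.*

The proof uses two lemmas. The first splits an expected maximum into a random price and one share per bidder. The second records two properties of the sequence $z_s$. Both are proved in Appendix A.

**Lemma 2.** *Let $(Y_i)_{i\in K}$ be independent, bounded and nonnegative. There are numbers $\pi_i\ge0$ and a bounded random variable $\rho\ge0$ such that $\mathbb EM_K=\mathbb E\rho+\sum_{i\in K}\pi_i$ and, for all $S\subseteq K$ and $u\ge0$,*
$$\sum_{i\in S}\pi_i\ \ge\ \mathbb E\big[\big(G_S(u)-(\rho-u)^+\big)^+\big],\qquad\text{where } G_S(u)=\mathbb E(M_S-u)^+ .$$

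**Lemma 3.** *(a) $\gamma z_k+1\ge\alpha(k+1)$.*

*(b) For integers $1\le s<k$ and $0\le a\le s$, and every $q\in[0,1]$,*
$$(1+\alpha\gamma aq)(1+qz_{s+1})\ \ge\ (z_{s+1}-z_s)\big(1-\alpha(1-q)^{k-a}+\alpha(a+1)q\big).$$

*Proof of Theorem 1.* Discard the inactive bidders. If at most $k$ remain, the output is optimal. Otherwise rename the bidders so that bidder $s$ holds seat $s$, and $K=[k]$.

**Step 1: a convex envelope.** The assignment maximizes $\sum_s\ln\phi_s(Y_{i_s})$. Linear programming duality for the assignment problem gives numbers $\lambda_s>0$ and $\beta_i\ge1$ with
$$\phi_s(Y_i)\le\beta_i\lambda_s\ \text{ for all } i,s,\qquad \phi_s(Y_s)=\beta_s\lambda_s,\qquad \beta_i=1\ \text{ for } i\notin K .$$

Put $r_s=z_s\lambda_s$, $g_i(u)=\mathbb E(Y_i/\beta_i-u)^+$ and $g=\max_i g_i$. These functions are convex, nonincreasing and 1-Lipschitz. By the definition of the scores,
$$g(r_s)=g_s(r_s)=\lambda_s .$$
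Since $r_s/g(r_s)=z_s$ increases with $s$, we have $r_1<\dots<r_k$. Define
$$q_s=\frac{\lambda_s-\lambda_{s+1}}{r_{s+1}-r_s}\quad(s<k),\qquad q_k=0 .$$
Then $1\ge q_1\ge\dots\ge q_k=0$. Substituting $\lambda_{s+1}=\lambda_s-q_s(r_{s+1}-r_s)$ into $r_{s+1}=z_{s+1}\lambda_{s+1}$ gives
$$r_{s+1}-r_s=\lambda_s\frac{z_{s+1}-z_s}{1+q_sz_{s+1}} .\tag{1}$$

For $s<k$, the convex function $g_s$ satisfies $g_s(r_s)=\lambda_s$ and $g_s(r_{s+1})\le\lambda_{s+1}$. Hence
$$\mathbb E(Y_s-u)^+\ge g_s(u)\ge\lambda_s+q_s(r_s-u)\qquad(0\le u\le r_s).\tag{2}$$
This also holds for $s=k$, because $g_k$ is nonincreasing.

**Step 2: reduction to one variable.** Let $O$ be an optimal set. Put $A=O\cap K$, $B=O\setminus K$ and $m=|B|\le k-|A|$. We may assume $m\ge1$.

Let $Z$ be a random variable with $\Pr[Z>u]$ equal to $1$ for $u<r_1$, to $q_s$ on $[r_s,r_{s+1})$, and to $0$ for $u\ge r_k$. The function $\lambda_k+\mathbb E(Z-u)^+$ interpolates $g$ linearly between the points $r_s$. It has slope $-1$ before $r_1$ and slope $0$ after $r_k$, so it dominates $g$. Thus every $j\in B$ satisfies
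$$\mathbb E\max\{u,Y_j\}\le\lambda_k+\mathbb E\max\{u,Z\}\qquad(u\ge0).$$
Replace the members of $B$ one at a time by independent copies of $Z$, conditioning on the others. This yields
$$\mathbb E\max\{r,M_B\}\le\Psi(r):=m\lambda_k+\mathbb E\max\{r,Z_1,\dots,Z_m\}.$$
The function $\Psi$ is nondecreasing and 1-Lipschitz. Its slope on $[r_s,r_{s+1}]$ is $(1-q_s)^m$, and $\Psi(r_k)=r_k+m\lambda_k$.

Apply Lemma 2 to $K$, taking $\rho$ independent of all $Y_i$. With $S=A$ it gives $\mathbb E\max\{M_A,u\}\le\sum_{s\in A}\pi_s+\mathbb E\max\{\rho,u\}$. Conditioning on $M_B=u$, we obtain
$$\mathrm{OPT}_D\le\sum_{s\in A}\pi_s+\mathbb E\Psi(\rho).\tag{3}$$

Let $a_s=|A\cap[s]|$ and $a_0=0$. Define
$$\omega_s=1-\alpha\mathbb I[s\in A],\qquad u_s=r_s-\alpha a_s\lambda_s,\qquad d_s=\lambda_s(1+\alpha a_sq_s).$$
We have $u_s\ge0$ because $z_s\ge s-1+\alpha\ge\alpha s$. By (2), $\mathbb E(Y_s-u_s)^+\ge d_s$.

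Put $h(r)=r-\alpha\Psi(r)$, whose slopes lie in $[\gamma,1]$. By (3) and Lemma 2 with $S=\{s\}$ and $u=u_s$,
$$R_D(K)-\alpha\mathrm{OPT}_D\ \ge\ \mathbb Eh(\rho)+\sum_s\omega_s\pi_s\ \ge\ \mathbb E\,\Theta(\rho),$$
where
$$\Theta(r)=h(r)+\sum_s\omega_s\big(d_s-(r-u_s)^+\big)^+ .$$
It remains to prove that $\Theta(r)\ge0$ for all $r\ge0$.

**Step 3: an invariant.** We show by downward induction on $s$ that
$$h(r_s)+\sum_{j\ge s}\omega_jd_j\ \ge\ \alpha(a_{s-1}+1)\lambda_s .\tag{4}$$
For $s=k$, the left side minus the right side is $\lambda_k\big(\gamma z_k+1-\alpha(m+a_k+1)\big)$. This is nonnegative by Lemma 3(a).

For $s<k$, write $a=a_s$ and $q=q_s$. When we pass from $s+1$ to $s$, the left side minus the right side changes by
$$\begin{aligned}
&\omega_sd_s-(r_{s+1}-r_s)\big(1-\alpha(1-q)^m\big)+\alpha(a+1)\lambda_{s+1}-\alpha(a_{s-1}+1)\lambda_s\\
&\qquad=\lambda_s(1+\omega_s\alpha aq)-(r_{s+1}-r_s)\big(1-\alpha(1-q)^m+\alpha(a+1)q\big).
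\end{aligned}$$
Here we used $\omega_s+\alpha(a_s-a_{s-1})=1$. Since $\omega_s\ge\gamma$ and $m\le k-a$, the change is nonnegative by (1) and Lemma 3(b).

**Step 4: all values of $r$.** If $r<u_s$ for every $s$, then $r\le r_1=\alpha\lambda_1$. So $h(r)\ge h(r_1)-\alpha\lambda_1$, and (4) with $s=1$ gives $\Theta(r)\ge0$.

Otherwise let $s$ be the largest index with $u_s\le r$. Each seat $j>s$ contributes $\omega_jd_j$ to $\Theta(r)$, and earlier seats contribute nonnegative amounts. By (4), it suffices to show that
$$h(r)+\omega_s(d_s-r+u_s)^+\ \ge\ h(r_s)+\omega_sd_s-\alpha(a_{s-1}+1)\lambda_s .\tag{5}$$

- If $s\in A$, then $\omega_s=\gamma$, and the left side is nondecreasing for $r\ge u_s$. At $r=u_s$, (5) follows from $h(u_s)\ge h(r_s)-\alpha a_s\lambda_s$ and $a_s=a_{s-1}+1$.
- If $s\notin A$, then $\omega_s=1$, and the left side is smallest at $r=u_s+d_s$. This point is at most $r_s+\lambda_s$, so the value there is at least $u_s+d_s-\alpha\Psi(r_s)-\alpha\lambda_s$. Since $a_s=a_{s-1}$, this equals the right side of (5). □

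The oracle also has the required incentive property, as we prove in Appendix A.

**Proposition 3.** *Algorithm 1 is truthful. For finitely supported distributions, its output and its critical bids are computable in polynomial time.*

### 4.2 $O(1)$ Mechanism

We keep the explore-then-commit structure of [1], with a longer exploration phase. The improved factor pays for that phase. A multiplicative error estimate then removes all dependence on $T$, even when $\mathrm{OPT}_D$ is tiny. Partition the bidders in advance into $L=\lceil n/k\rceil$ groups of size at most $k$.

> **Algorithm 2** Explore-then-commit with parameter $\varepsilon$
> 1. Set $m=\lfloor\varepsilon T/(2L)\rfloor$. If $m=0$, select the first group in every round.
> 2. Otherwise select each group $m$ times. Let $\hat D$ be the product of the empirical distributions.
> 3. Select $\hat K=\mathrm{Oracle}(\hat D,\mathbf b)$ in all remaining rounds.
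>
> In every round the winner pays her critical bid.

**Theorem 2.** *With any $\alpha$-approximation oracle and any $\varepsilon\in(0,\alpha)$, Algorithm 2 satisfies*
$$Reg^{\alpha-\varepsilon}(T)\le\frac{16\,nV\ln(en/k)}{\varepsilon^2}$$
*for all $T$, $D$ and $\mathbf b$. With the oracle of Section 4.1, the choices $\varepsilon=\frac1{1000k}$ and $\varepsilon=\frac{e-1}{2e}$ give, respectively,*
$$Reg^{1-1/e}(T)=O\big(k^2nV\ln(en/k)\big),\qquad Reg^{\frac{e-1}{2e}}(T)\le161\,nV\ln(en/k).$$

We need the following consequence of Hoeffding's averaging argument [4], proved in Appendix A.

**Lemma 4.** *Let $\hat D$ be built from $m$ samples per bidder.*

*(a) For measurable $f:[0,1]^n\to[0,1]$, the estimate $\mathbb E_{\hat D}f$ is unbiased, and $\Pr[\mathbb E_Df-\mathbb E_{\hat D}f>\xi]\le e^{-2m\xi^2}$ for $\xi>0$.*

*(b) For $\delta\in(0,1]$,*
$$\mathbb E\max_{|K|\le k}\big(R_{\hat D}(K)-(1+\delta)R_D(K)\big)\le\mathcal E:=\frac{Vk\ln(en/k)}{\delta m}.$$

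*Proof of Theorem 2.* If $m=0$, the regret is at most $VT<2LV/\varepsilon$, which is within the bound. Otherwise let $\delta=\varepsilon/2$, and let $O$ be optimal for $D$. By Lemma 4 and the oracle guarantee,
$$\alpha\mathrm{OPT}_D=\alpha\,\mathbb ER_{\hat D}(O)\le\mathbb ER_{\hat D}(\hat K)\le\mathbb ER_D(\hat K)+\delta\,\mathrm{OPT}_D+\mathcal E.\tag{6}$$
At least $(1-\delta)T$ rounds use $\hat K$, and $(1-\delta)(\alpha-\delta)\ge\alpha-\varepsilon$. So $Reg^{\alpha-\varepsilon}(T)\le T\mathcal E$. The bound follows from $m\ge\varepsilon T/(4L)$ and $kL\le2n$. □

Since $Reg^\alpha\le Reg^{\alpha-\varepsilon}+\varepsilon VT$, tuning $\varepsilon$ also gives regret $O\big(V(n\ln(en/k))^{1/3}T^{2/3}\big)$ at any oracle's own factor. The corresponding bound in [1] is $O(Vkn^{2/3}T^{2/3})$.

**Proposition 4.** *With a truthful oracle, Algorithm 2 is ex-post truthful and ex-post IR.*

The proof, in Appendix A, treats each round separately. It therefore also applies when a bidder's utility in round $t$ is weighted by $c_{it}$.

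### 4.3 $O(1)$ Mechanism below the Optimal Factor

Fix $n$ and $k$. Call $\alpha$ *attainable* if there are stochastically truthful mechanisms, one for each horizon, with $Reg^\alpha(T)\le o(T)$ uniformly over $(D,\mathbf b)$. These mechanisms may be randomized and may be told $D$. We convert them into ex-post truthful mechanisms by fixing each bidder's number of wins in advance. The conversion uses the fact that utility counts wins, and we do not claim that it is efficient.

Given $T$, choose a horizon $T'$ at which the regret is at most $VT'/T$. Let $\mu_{D,\mathbf b}(K)$ be the expected fraction of those $T'$ rounds in which $K$ is selected. Then
$$\sum_K\mu_{D,\mathbf b}(K)R_D(K)\ge\alpha\mathrm{OPT}_D-V/T.\tag{7}$$
Let $w_i(D,\mathbf b,K)$ be the probability that $i$ wins within $K$. Her expected fraction of wins is
$$W_i(D,\mathbf b)=\sum_K\mu_{D,\mathbf b}(K)\,w_i(D,\mathbf b,K).$$
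By Lemma 1, it is nondecreasing in $b_i$ for every $D$.

> **Algorithm 3** Quota mechanism, with $\delta=\varepsilon/3$, $\xi=\delta/(3n)$ and $S=(1-2\delta)T$
> 1. If $\xi T<1$, select the first group in every round. Otherwise explore as in Algorithm 2 with $m=\lfloor\delta T/L\rfloor$, and continue below.
> 2. Give bidder $i$ a quota of $Q_i=\lfloor SW_i(\hat D,\mathbf b)+3\xi T\rfloor$ further wins.
> 3. List each set $K$ exactly $\lfloor S\mu_{\hat D,\mathbf b}(K)\rfloor$ times. Play the list in order, deleting bidders whose quotas are full and skipping empty sets.
> 4. Fill the remaining quotas by selecting singletons. Then select the empty set.
>
> Payments are those of Lemma 1.

**Theorem 3.** *If $\alpha$ is attainable and $\varepsilon\in(0,\alpha)$, then Algorithm 3 is deterministic, ex-post truthful and ex-post IR. Moreover $Reg^{\alpha-\varepsilon}(T)\le C(n,\varepsilon)V$ for a constant $C(n,\varepsilon)$ independent of $T$.*

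*Proof.* If $\xi T<1$, the selection ignores the bids and the regret is at most $V/\xi$. So assume $\xi T\ge1$, which gives $m\ge\delta T/(2n)$.

Exploration takes at most $\delta T$ rounds, and $\sum_iQ_i\le(1-\delta)T$. Until all quotas are full, every later round fills one unit of one quota. Hence, on every table, bidder $i$ wins exactly $Q_i$ times after exploration.

Both $Q_i$ and her number of exploration wins are nondecreasing in $b_i$. Both can be evaluated at any bid from the exploration data, which do not depend on the bids. Lemma 1 therefore gives truthfulness and IR, with payments that use only observed data.

For the regret, consider the *free run*, which plays the nonempty sets of the list without deletions. By Lemma 4(a), outside an event of probability $n2^ne^{-2m\xi^2}$,
$$w_i(D,\mathbf b,K)\le w_i(\hat D,\mathbf b,K)+\xi\qquad\text{for all } i,K.$$
Given such exploration data, bidder $i$ expects at most $SW_i(\hat D,\mathbf b)+\xi T$ wins in the free run. Her quota exceeds this by more than $\xi T$. By Hoeffding's inequality she reaches it with probability at most $e^{-2\xi^2T}$.

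If nobody reaches her quota, Step 3 coincides with the free run. The expected loss from deletions is thus at most $VTn(2^ne^{-2m\xi^2}+e^{-2\xi^2T})$, which is bounded in $T$.

Finally, apply (7) to $\hat D$ and argue as in (6). The expected reward of the free run is at least
$$S\big((\alpha-\delta)\mathrm{OPT}_D-V/T-\mathcal E\big)-2^nV\ \ge\ (\alpha-\varepsilon)T\,\mathrm{OPT}_D-V-T\mathcal E-2^nV,$$
where $2^nV$ accounts for rounding the list. The term $T\mathcal E$ is bounded because $m\ge\delta T/(2n)$. □

Let $\alpha^*(n,k)$ be the supremum of the attainable factors. Below $\alpha^*$, bounded regret is compatible with ex-post truthfulness. Above it, worst-case sublinear regret is incompatible even with stochastic truthfulness. Theorems 1 and 2 show that $\alpha^*>1-1/e$.

## 5 RELATED WORKS

**Two-stage Auctions.** The closest works are [1], whose model and exploration scheme we adopt, and [2], which studies truthful first-stage selection with known distributions. We use the factor of [2] as stated in [1, Lemma 3]. Charging the larger of the two stages' thresholds is standard critical-bid pricing; see, for example, [5].

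**Maximizing an Expected Maximum.** Without incentives, the problem has a polynomial-time approximation scheme [6], and regret $\tilde O(\sqrt{nT})$ is achievable with an exact oracle [7]. Kleinberg and Raghu [8] introduced test scores for it and bounded their power using the contrast between steady and risky candidates. Proposition 1 uses the same contrast. Sekar et al. [9] use several scores per item. Our score equation is a weighted form of a classical prophet-inequality threshold [10]. The proof of Lemma 2 combines a Poisson view of maxima [11, 12] with a first-price deviation argument in the style of [13].

**Truthful Bandits and Approximation Regret.** In single-stage pay-per-click auctions, deterministic truthfulness forces exact regret $\Omega(T^{2/3})$ [14]. Regret $\tilde O(\sqrt T)$ becomes possible when truthfulness is required only in expectation over the mechanism's coins [15, 16]. Our mechanisms use no coins. The idea that slack in the factor can give bounded regret is known for non-strategic bandits. It follows from [17] for explicit arms, and Quinn and Aggarwal [18] develop it for combinatorial problems. Theorem 1 supplies that slack under truthfulness. The quotas of Algorithm 3 are inspired by the linking of decisions in [19].

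## 6 CONCLUSION

Deterministic ex-post truthful mechanisms can secure a $1-1/e$ fraction of the optimal two-stage welfare, up to a loss that does not grow with the horizon. Bounded regret is also possible at every factor below $\alpha^*$.

These bounds compare a mechanism with a fraction of the optimum, not with the reward of the oracle's own output. We have not determined $\alpha^*$, nor the optimal regret exactly at that factor.

## A PROOFS

**Proof of Proposition 2.** Put $h=(n-k+1)/k$ and $p=\alpha h/(8T)$, so $kp\le1$. All bids equal $V$. Choose $k$ distinct *good* bidders uniformly at random and give them Bernoulli$(p)$ CTRs. All other CTRs are zero. Then $\mathrm{OPT}_D\ge Vkp/2$.

Condition on the identities of all good bidders but one, say $i$. Until a 1 is observed from $i$, the run agrees with the run in which her CTRs are all zero. That run makes at most $kT$ selections and is independent of which of the $n-k+1$ candidates is $i$. So a 1 is ever observed from her with probability at most $pT/h$. After that, at most $pT$ further ones are expected.

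The expected total reward is therefore at most $Vk(pT/h)(1+pT)\le\alpha VkpT/4$. The regret, averaged over these instances, is at least $\alpha VkpT/4=\alpha^2V(n-k+1)/32$. □

**Proof of Lemma 2.** Let $F_S$ and $y_S$ be the distribution function and quantile function of $M_S$. Write $H=F_K$ and $y=y_K$. Define
$$\pi_i=\int_0^\infty H(u)\ln\frac1{F_{\{i\}}(u)}\,du,\qquad r(p)=\frac1p\int_0^py(x)\,dx,$$
where the first integrand is zero if $H(u)=0$. The function $r$ is nondecreasing. Let $\rho=r(U)$, with $U$ uniform on $(0,1)$.

By Tonelli's theorem,
$$\mathbb E\rho=\int_0^1y(x)\ln\frac1x\,dx=\int_0^\infty\!\!\int_{H(u)}^1\ln\frac1x\,dx\,du=\int_0^\infty(1-H+H\ln H)\,du .$$
Independence gives $\sum_{i\in S}\pi_i=\int H\ln(1/F_S)$. Taking $S=K$ shows that $\mathbb E\rho+\sum_i\pi_i=\int(1-H)=\mathbb EM_K$.

For every $w\ge0$ and $p\in(0,1]$,
$$\int_0^wH(u)\,du=\int_0^1(w-y(x))^+dx\ge p\,(w-r(p))^+ .$$
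Fix $p_0\in(0,1]$. Write $\ln(1/F_S)=\int_{F_S}^1dx/x$ and use the last inequality with $p=p_0x$:
$$\sum_{i\in S}\pi_i=\int_0^1\frac1x\int_0^{y_S(x)}H(u)\,du\,dx\ \ge\ p_0\int_0^1\big(y_S(x)-r(p_0x)\big)^+dx .$$
For any $u\ge0$ we have $(y-r)^+\ge(y-u)^+-(r-u)^+$. So the right side is at least
$$\int_0^{p_0}\big(G_S(u)-(r(p)-u)^+\big)\,dp .$$
This integrand is nonincreasing in $p$. The supremum over $p_0$ is therefore the integral of its positive part, as claimed. □

**Proof of Lemma 3.** Let $N=k+1$, and note that $0.632<\alpha<0.633$. The recursion gives $N+z_{s+1}=(1+1/k)(N+z_s)$. Hence
$$z_{s+1}-z_s=\frac{N+z_{s+1}}N,\qquad N+z_k=k\Big(1+\frac\alpha N\Big)\Big(1+\frac1k\Big)^k<eN .$$

*(a)* The claim is equivalent to $\gamma(1+\alpha/N)(1+1/k)^k\ge1$. For $k=2$ the product exceeds $0.3673\cdot1.2108\cdot2.25>1$. For $k\ge3$, use $\ln(1+x)\ge2x/(2+x)$ and $\ln(e\gamma)\ge-0.003/k$. The logarithm of the product is at least
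$$\frac{1.264}{2k+2.632}-\frac1{2k+1}-\frac{0.003}k\ \ge\ \frac{0.02}{2k+1}-\frac{0.003}k>0 .$$

*(b)* Put
$$\eta=\frac{z_{s+1}}{N+z_{s+1}},\qquad y=Nq-1,\qquad j=a+1,\qquad p=k-a=N-j\ge1 .$$
Since $N+z_{s+1}<eN$, we have $\eta<\alpha$. After division by $z_{s+1}-z_s$, the claim reads
$$(1+\alpha\gamma aq)(1+\eta y)\ge1-\alpha(1-q)^p+\alpha jq .$$
If $y\le0$, Bernoulli's inequality bounds the right side by $1+\alpha y\le1+\eta y$, and we are done.

Let $y>0$. Subtracting 1 and multiplying by $N/\alpha$ turns the claim into
$$\frac{N\eta}\alpha y+\gamma a(1+y)(1+\eta y)\ge jy+\Gamma,\qquad\text{where }\Gamma=j-N(1-q)^p\le j .\tag{8}$$
We first bound $\Gamma$.

- If $p=1$, then $\Gamma=y$.
- If $p=2$, then $\Gamma=2y-(1+y)^2/N\le2jy/N$.
- If $p\ge3$, then $\Gamma\le9jy/16$. For $y\ge2$ this follows from $\Gamma\le j$. For $y<2$, Bernoulli's inequality and AM–GM give
$$(1-q)^p\ge\Big(1-\frac{pq}3\Big)^3=\Big(\frac{2-y}3+\frac{jq}3\Big)^3\ge\frac{(2-y)^2jq}4 .$$
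Thus $\Gamma\le j\big(1-(1+y)(2-y)^2/4\big)=jy^2(3-y)/4\le9jy/16$.

Suppose $a=0$. Then $j=1$ and $\Gamma\le y$. Also $z_{s+1}\ge z_2$ gives $\eta\ge(1+\alpha)/(N+\alpha)$, which is at least $2\alpha/N$ because $\gamma N\ge2\alpha^2$. This proves (8).

Suppose $a\ge1$. Then $j\ge2$, and $N\ge4$ when $p=2$. In all three cases $\Gamma\le j\mu$, where $\mu=\min\{1,9y/16\}$. From $z_{s+1}\ge z_{a+1}\ge(a+\alpha)N/k\ge(1+\alpha a)N/k$ we get
$$\eta\ge\eta_0:=\frac{1+\alpha a}{N+\alpha a}.$$
Since $a\le k-1$, we have $\eta_0\le1/2$.

Next, $1+\eta_0y(y-1.7)\ge\mu$. This is clear for $y\ge1.7$. For smaller $y$, the left side is at least $1+y^2/2-0.85y\ge(\sqrt2-0.85)y\ge9y/16$. Consequently
$$(1+y)(1+\eta_0y)\ge y+\mu+2.7\eta_0y .$$
Finally, $2.7\gamma\ge0.99$ and $0.99/\alpha\ge25/16$. So the left side of (8) is at least
$$\begin{aligned}
\frac{\eta_0}\alpha(N+2.7\gamma\alpha a)\,y+\gamma a(y+\mu)&\ge\frac{25}{16}(1+\alpha a)\,y+\gamma a(y+\mu)\\
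&\ge(1+\alpha a+\gamma a)(y+\mu)=j(y+\mu).
\end{aligned}$$
This proves (8). □

**Proof of Proposition 3.** Let a selected bidder $i$ raise her bid. The active set does not change, so there is nothing to prove about the output if at most $k$ bidders are active. Otherwise, all assignments containing $i$ are multiplied by the same factor, greater than 1, and the other assignments are unchanged. The chosen assignment therefore stays the same. In both cases she faces the same rivals, so if she won before she still wins.

For a finitely supported distribution, each score solves a piecewise linear equation. The assignment is a maximum-weight bipartite matching problem, written multiplicatively.

Let $\Pi$ be the optimal product and $\Pi_{-i}$ the optimal product without $i$. A selected bidder's entry threshold is $\theta_i=b_i\Pi_{-i}/\Pi$, or $0$ if at most $k$ bidders are active. The winner's critical bid is
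$$\max\Big\{\theta_i,\ \max_{j\in K\setminus\{i\}}\frac{b_jc_j}{c_i}\Big\},$$
where $0/0$ and an empty maximum are read as $0$. □

**Proof of Lemma 4.** Arrange each bidder's $m$ samples in some order. This produces $m$ independent draws from $D$. Let $\bar f$ be the mean of $f$ over these draws. Then $\mathbb E_{\hat D}f$ is the average of $\bar f$ over all choices of orders. It is therefore unbiased, and by Jensen's inequality its moment generating function is at most that of $\bar f$. The usual proof of Hoeffding's inequality now gives (a).

For (b), take $f=M_K/V$ and use $e^{\delta x}\le1+\delta(1+\delta)x$ for $x\in[0,1]$. This gives
$$\mathbb E\exp\Big(\frac{\delta m}V\big(R_{\hat D}(K)-(1+\delta)R_D(K)\big)\Big)\le1 .$$
Sum over the at most $(en/k)^k$ feasible sets and apply Jensen's inequality. □

**Proof of Proposition 4.** Fix the table and the other bids. The exploration sets and $\hat D$ do not depend on $b_i$. So in each round, bidder $i$'s allocation is nondecreasing in $b_i$: during exploration because the set is fixed, and afterwards because the oracle is truthful.

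A winner's critical bid uses only observed data. Indeed, suppose she were selected at a lower bid together with a bidder $j\notin\hat K$. If $b_j=0$, then $c_{jt}$ is irrelevant. For Algorithm 1 this situation does not arise at all, since the selected set is the same at every bid that admits her. For a general truthful oracle it may arise with $b_j>0$, and Algorithm 2 then requires an oracle whose critical bids are determined by $\hat D$, $\mathbf b$ and the observed CTRs. We read Proposition 4 with this requirement. It holds for Algorithm 1 by Proposition 3, and for every scoring oracle.

By Lemma 1, bidding $v_i$ maximizes her utility in each round and makes it nonnegative. Summing over the rounds proves both claims. □
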